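# Sharpening Adaptive Online Learning Using Modewise Discretization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider unconstrained online linear optimization, where the regret should adapt to both the gradient variance $V_T$ and the comparator norm $\|u\|$. Given a bound $h$ on the gradients, Zhang, Yang, Cutkosky and Paschalidis obtained regret of about $\|u\|(\sqrt{4\alpha V_TL}+8\alpha hL)$, where $L=\log(1+\|u\|/\varepsilon)$ and $\alpha>\frac12$, plus a term that diverges as $\alpha\downarrow\frac12$. We give an algorithm with cumulative loss at most $\varepsilon\sqrt{V_T}$ whose regret bound is smaller on every instance, and we prove matching lower bounds. In particular,

- the bound is the continuous time bound plus a term independent of $V_T$, and its coefficient on $\sqrt{V_T}$ is exactly optimal for every $\|u\|\ge2\varepsilon$;
- it is minimax optimal within a factor $1+O(\log L/L)$, uniformly in $V_T$, and the minimax value is given by a Poisson rate function;
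- at no $\|u\|\ge 2\varepsilon$ can it be lowered for all $V_T$ by more than an additive $2h\|u\|$.

The method is to write the continuous time potential as a mixture of exponential modes and discretize each mode separately. It also handles arbitrary, non-monotone per-round gradient bounds. There we replace $hL$ by a quantity that can be smaller by an unbounded factor, and we show that the resulting bound is optimal up to absolute constants for every sequence of gradient bounds and magnitudes.

## 1 Introduction

Unconstrained *Online Linear Optimization* (OLO) with hints is the following game. In round $t$:

1. The environment announces a hint $h_t>0$.
2. The learner chooses $x_t\in\mathbb R^d$.
3. The environment reveals $g_t\in\mathbb R^d$ with $\|g_t\|\le h_t$, and the learner loses $\langle g_t,x_t\rangle$.

Until Section 5 the hints are nondecreasing. A known Lipschitz constant is the case of constant hints. The learner wants to control

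$$\mathrm{Regret}_T(u):=\sum_{t=1}^T\langle g_t,x_t-u\rangle$$

for all $T$ and $u$ at once, in terms of $r:=\|u\|$ and $V_T:=\sum_{t\le T}\|g_t\|^2$.

To our knowledge, the best leading constant for this problem is in the main theorem of Zhang, Yang, Cutkosky and Paschalidis [ZYCP24]. For $\varepsilon_0>0$ and $\alpha>\frac12$, their algorithm guarantees

$$\mathrm{Regret}_T(u)\le \varepsilon_0\sqrt{\alpha(V_T+z+2h_T\bar S)}+r\big(\bar S+2\sqrt{2V_T}\big),\tag{1}$$

where

$$z=\frac{12\alpha+4}{2\alpha-1}h_T^2,\qquad m=1+\sqrt{\log(1+2r/\varepsilon_0)},\qquad \bar S=8\alpha h_Tm^2+m\sqrt{4\alpha(V_T+z)}.$$

They obtain it by discretizing a continuous time algorithm. The bound falls short in three ways.

- **The variance term.** The value $\alpha=\frac12$ is excluded, and learning the direction of $u$ costs an extra $2r\sqrt{2V_T}$. The gap to the continuous time bound therefore grows like $\sqrt{V_T}$.
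- **The residual term.** The coefficient of $rh_T\log(r/\varepsilon_0)$ exceeds $4$. This term dominates when the variance is small, which is where gradient adaptivity should help most.
- **The hints.** The largest hint is multiplied by the full logarithm, even if it occurs once and the gradient in that round is small.

**Our first aim is to find the true cost of discrete time, with its constants, at every level of variance. Our second is to find how the regret should depend on the whole sequence of hints.**

### 1.1 Contribution

**Quantitative side.** Fix $\varepsilon>0$ and let $L=\log(1+r/\varepsilon)$. Our algorithm satisfies $\mathrm{Regret}_T(0)\le\varepsilon\sqrt{V_T}$. A simplified form of its guarantee (Theorem 1) is

$$\mathrm{Regret}_T(u)\le\varepsilon\sqrt{V_T}+r\Big[\sqrt{2V_T}\,(1+\sqrt L)+h_T(3+\sqrt L)^2\Big].\tag{2}$$

The constant $\sqrt2$ on $r\sqrt{V_TL}$ and the constant $1$ on $rh_TL$ are both optimal.

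More precisely, under this loss constraint and with constant hints $h$, the minimax regret at variance $V$ is $(1+O(\log L/L))\,rQ$, uniformly in $V>0$. Here $Q$ solves

$$\frac Qh-\frac V{h^2}\log\Big(1+\frac{hQ}V\Big)=L .$$

Theorem 2 proves the lower bound, together with two optimality statements that hold at fixed $r$. Theorems 3 and 4 determine the minimax regret for arbitrary hints up to absolute constants.

**Technical side.** The discretization of [ZYCP24] inflates the diffusivity from $\frac12$ to $\alpha$, which affects all scales equally. We decompose the potential into modes, each a betting strategy with its own rate, and slow each mode only as much as the hint requires. The slow modes determine the regret at large $V_T$, and they barely change.

### 1.2 Notation

Norms are Euclidean. Let $S_t=-\sum_{i\le t}g_i$ and $W_t=-\sum_{i\le t}\langle g_i,x_i\rangle$, so that $\mathrm{Regret}_T(u)=\langle S_T,u\rangle-W_T$. As in [ZYCP24], $\operatorname{erfi}(x)=\int_0^xe^{y^2}dy$. We write

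$$\kappa=\sqrt{2/\pi},\qquad L=\log(1+r/\varepsilon),\qquad p=p(r)=\operatorname{erfi}^{-1}\Big(\frac r{\sqrt2\,\varepsilon}\Big).$$

The estimate $\operatorname{erfi}^{-1}(x)\le1+\sqrt{\log(1+x)}$ for $x\ge0$ [ZYCP24, Appendix B] gives $p\le1+\sqrt L$. For $z\in\mathbb R^d$ let $\operatorname{sh}(z)=\sinh(\|z\|)\,z/\|z\|$, with $\operatorname{sh}(0)=0$. Finally,

$$\psi(\lambda)=-\lambda-\log(1-\lambda)=\sum_{k\ge2}\frac{\lambda^k}k,\qquad Q_h(V,\ell)=\inf_{0<\lambda<1/h}\frac{\ell+V\psi(h\lambda)/h^2}{\lambda}.$$

The number $Q$ above equals $Q_h(V,L)$; see Appendix A.

## 2 Related work

**Simultaneous adaptivity.** Bounds that adapt to both $V_T$ and $\|u\|$ were developed in [CO18, MK20, JC22]. The order of (1) is also attained in the updated version of [JC22], with leading constant $6$, and in [CM24], which covers a family of loss-regret tradeoffs up to constants. Other recent work removes the hints at the price of additive penalties [CM24, GKO26], or replaces $V_T$ by the gradient variation [ZJCZ26]. These works do not determine the sharp value of the problem studied here.

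**Continuous time approach.** With $h^2T$ in place of $V_T$, the optimal leading constant $\sqrt2$ is due to [ZCP22], building on [HLPR23]. Zhang and Ramdas [ZR26] obtain tradeoffs that are sharp up to an additive $O(\log T)$, on a bounded interval with a known horizon. Freund et al. [FHPQW26] prove a second order bound for NormalHedge by controlling Taylor remainders. Two of our lower bounds use the idea of stopping a martingale at a square-root boundary, as in [HLPR23].

**Mixtures and martingale inequalities.** Several of our tools are known.

- The method of mixtures is classical [RS70]. Subtracting $1$ in order to integrate against an improper prior appears in Squint [KvE15].
- The scalar inequality behind Lemma 2 is due to Fan, Grama and Liu [FGL15].
- The use of $\cosh\|\cdot\|$ is due to Pinelis [Pin94]. Martinez-Taboada and Ramdas [MR24] combine it with $\psi$ in smooth Banach spaces. Lemma 2 is a pathwise Euclidean counterpart, proved by reducing to collinear vectors as in [MO14].
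- The substitution $\eta^2/2=\psi(\lambda)$ is Temme's [Tem79]. The extremal role of Poisson variables is familiar from Bennett's inequality.
- Section 5 uses abstaining experts [FSSW97]. Its bound is a hint-dependent version of the $K$-functional that governs Rademacher tails [Mon90].

## 3 Warm up: The continuous time potential as a mixture

The continuous time learner of [ZYCP24] uses, up to a time shift, the potential

$$\phi(V,s)=\varepsilon\sqrt V\Big(2\int_0^{s/\sqrt{2V}}\operatorname{erfi}(y)\,dy-1\Big).$$

Its regret is bounded by the Fenchel conjugate of $\phi$ in $s$. We start from a different expression for $\phi$.

**Lemma 1.** *For $V>0$,*

$$\phi(V,s)=\kappa\varepsilon\int_0^\infty\Big(\cosh(\eta s)e^{-\eta^2V/2}-1\Big)\frac{d\eta}{\eta^2},\qquad \sup_s\,[rs-\phi(V,s)]=\varepsilon e^{p^2}\sqrt V .$$

*Proof.* At $s=0$, integration by parts shows that the mixture equals $-\varepsilon\sqrt V$. The derivatives in $s$ agree because

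$$\kappa\int_0^\infty\sinh(xy)e^{-y^2/2}\frac{dy}y=\int_0^xe^{y^2/2}dy=\sqrt2\operatorname{erfi}(x/\sqrt2),\tag{3}$$

as one checks by differentiating in $x$.

The inverse of $\partial_2\phi(V,\cdot)$ is $\rho\mapsto\sqrt{2V}p(\rho)$. The conjugate is therefore $\varepsilon\sqrt V+\sqrt V\int_0^r\sqrt2p(\rho)d\rho$. Substituting $\rho=\sqrt2\varepsilon\operatorname{erfi}(q)$ gives

$$\int_0^r\sqrt2\,p(\rho)\,d\rho=\varepsilon(e^{p^2}-1),\tag{4}$$

which completes the proof. ∎

Thus $\varepsilon e^{p^2}\sqrt V$ is the continuous time bound. By (4), it is at most $\varepsilon\sqrt V+rp\sqrt{2V}$.

The mode $\cosh(\eta s)e^{-\eta^2V/2}$ is the average wealth of two gamblers who bet at rates $\pm\eta$ on a continuous path. In discrete time, a single step can bankrupt a gambler with $\eta\ge1/h$. A gambler with $\eta\ll1/h$ hardly notices the steps. The correction should therefore depend on $\eta$.

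## 4 Main result: Modewise discretization

For $h,\eta>0$, define the rate $\lambda_h(\eta)\in(0,1/h)$ by

$$\psi\big(h\lambda_h(\eta)\big)=h^2\eta^2/2 .$$

Our potential and its conjugate are

$$\Phi_h(V,s)=\kappa\varepsilon\int_0^\infty\Big(\cosh(\lambda_h(\eta)s)\,e^{-\eta^2V/2}-1\Big)\frac{d\eta}{\eta^2},\qquad R_h(V,r)=\sup_{s\ge0}\,[rs-\Phi_h(V,s)].$$

Since $\psi(h\lambda)/h^2=\sum_{k\ge2}h^{k-2}\lambda^k/k$, the rate $\lambda_h(\eta)$ decreases in $h$, is at most $\min(\eta,1/h)$, and tends to $\eta$ as $h\downarrow0$. Hence $\Phi_h$ is finite for all $V\ge0$, nonincreasing in $h$, and at most $\phi$ when $V>0$. We have not changed the factor involving $V$, so $\Phi_h(V,0)=-\varepsilon\sqrt V$ exactly.

### 4.1 Algorithm

> **Algorithm 1.** Input $\varepsilon>0$. Set $S_0=0$ and $V_0=0$. In round $t$:
>
> 1. Receive $h_t$.
> 2. Predict $x_t=\partial_2\Phi_{h_t}(V_{t-1},\|S_{t-1}\|)\,S_{t-1}/\|S_{t-1}\|$, or $x_t=0$ if $S_{t-1}=0$.
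> 3. Receive $g_t$. Set $S_t=S_{t-1}-g_t$ and $V_t=V_{t-1}+\|g_t\|^2$.

A round costs $O(d)$ operations and one scalar integral, written out in (11), which we assume is evaluated exactly. No direction learner or restart is needed. Rescaling all gradients and hints by a common factor leaves the predictions unchanged.

### 4.2 Analysis

Each mode is controlled by the following inequality.

**Lemma 2 (Key lemma: one mode, one step).** *For $z,c\in\mathbb R^d$ with $\|c\|<1$,*

$$\cosh(\|z+c\|)\,e^{-\psi(\|c\|)}\le\cosh\|z\|+\langle\operatorname{sh}(z),c\rangle .$$

*Proof.* Put $a=\|z\|$, $b=\|c\|$ and $y=\langle z,c\rangle/a\in[-b,b]$, with $y=0$ if $a=0$. The claim is

$$\cosh\big(\sqrt{a^2+2ay+b^2}\big)\,e^{-\psi(b)}\le\cosh a+y\sinh a .$$

The function $\cosh\sqrt{\cdot}$ has nonnegative Taylor coefficients, so the left side is convex in $y$. It therefore suffices to check $y=\pm b$.

In that case $\pm y-\log(1\pm y)=\psi(\mp y)\le\psi(b)$, so $e^{\pm y-\psi(b)}\le1\pm y$. It follows that

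$$\cosh(a+y)e^{-\psi(b)}\le\tfrac12e^a(1+y)+\tfrac12e^{-a}(1-y)=\cosh a+y\sinh a.\qquad∎$$

Now let $\|g\|\le h$ and $\lambda=\lambda_h(\eta)$. The series for $\psi$ gives

$$\psi(\lambda\|g\|)\le\psi(\lambda h)\|g\|^2/h^2=\eta^2\|g\|^2/2.$$

Apply Lemma 2 with $z=\lambda S_{t-1}$ and $c=-\lambda g_t$, multiply by $e^{-\eta^2V_{t-1}/2}$, and integrate over $\eta$. This yields

$$\Phi_{h_t}(V_t,\|S_t\|)\le\Phi_{h_t}(V_{t-1},\|S_{t-1}\|)-\langle g_t,x_t\rangle .\tag{5}$$

Since $\Phi_h$ is nonincreasing in $h$ and $\Phi_h(0,0)=0$, summing gives $W_T\ge\Phi_{h_T}(V_T,\|S_T\|)$. This proves the first assertion below. The explicit estimates are proved in Appendix B.

**Theorem 1 (Main result).** *For nondecreasing hints, Algorithm 1 guarantees, for all $T$ and $u\in\mathbb R^d$,*

$$\mathrm{Regret}_T(u)\le R_{h_T}(V_T,\|u\|).$$

*Here $R_h(V,0)=\varepsilon\sqrt V$, and for all $V,r\ge0$,*

$$R_h(V,r)\le\varepsilon e^{p^2}\sqrt V+hr(p+2)^2,\tag{6}$$

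$$R_h(V,r)\le\varepsilon\sqrt V+r\,Q_h\big(V,\;L+\log(1+L)+2\big).\tag{7}$$

The first term of (6) is exactly the continuous time bound, and the second does not depend on $V$. Inequality (2) follows from (6). With $\varepsilon=\varepsilon_0/\sqrt2$, the bound (6) is strictly smaller than (1) for every $\alpha>\frac12$, $V_T$, $h_T$ and $u$ (Appendix B).

Bound (7) describes the transition between small and large variance:

$$Q_h(V,L)=\begin{cases}\sqrt{2VL}+(\frac23+o(1))\,hL,& V\gg h^2L,\\[2pt] hL+(1+o(1))\,\frac Vh\log\frac{h^2L}V,&V\ll h^2L.\end{cases}$$

### 4.3 Optimality

Fix a unit vector $\mathbf e$, and let $\mathrm{Regret}_T(\pm r)$ be the larger of the regrets against $r\mathbf e$ and $-r\mathbf e$. Our lower bounds are stated for deterministic algorithms. They extend to the expected regret of randomized algorithms by passing to the mean prediction. Each hypothesis below is required for all $T$ and all gradient sequences.

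**Theorem 2 (Lower bounds).** *Let $d\ge1$ and $h_t\equiv h$, and consider any algorithm.*

**(a)** *Suppose $\mathrm{Regret}_T(0)\le\varepsilon(\sqrt{V_T}+h)$. For every $V>0$ and every $r$ with $L\ge64$, some gradient sequence has $V_T\le V$ and*

$$\mathrm{Regret}_T(r\mathbf e)\ge\Big(1-C\,\frac{\log L}L\Big)\,r\,Q_h(V,L),$$

*where $C$ is an absolute constant.*

**(b)** *Suppose $\mathrm{Regret}_T(0)\le\varepsilon\sqrt{V_T}$. For every $r\ge2\varepsilon$,*

$$\sup_{T,\,g_{1:T}}\big[\mathrm{Regret}_T(\pm r)-R_h(V_T,r)\big]\ge-2hr .$$

**(c)** *Let $r\ge2\varepsilon$. Suppose that $\mathrm{Regret}_T(0)\le\varepsilon\sqrt{V_T}+K$ and $\mathrm{Regret}_T(\pm r)\le c\sqrt{V_T}+K$ for some constants $c,K$. Then $c\ge\varepsilon e^{p^2}$.*

The function $Q_h(V,\cdot)$ is concave and vanishes at $0$, and $Q_h(V,L)\ge\sqrt{2VL}$. Hence (7) is at most $(1+O(\log L/L))\,rQ_h(V,L)$. Together with part (a), this identifies the minimax regret at each $V$, even for algorithms that know $V$ and $r$. Since also $Q_h(V,L)\ge hL$, both leading constants in (2) are optimal.

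Part (b) is a Pareto statement. An algorithm with the same loss guarantee may gain at some values of $V_T$, but it cannot gain more than $2hr$ at all of them. Part (c) shows that the coefficient of $\sqrt V$ in (6) is exact without letting $r\to\infty$.

**Proof sketch.** The inequality $e^{\lambda c-\psi(\lambda)c^2}\le1+\lambda c$ is tangent at $c=0$ and is an equality at $c=-1$, for every $\lambda\in(0,1)$. One environment is therefore nearly worst for all modes at once. It moves $S_t$ outward in tiny steps, which add almost no variance, and occasionally moves it back by $h$. Part (a) is a Poisson tail estimate for a one-directional version of this environment. For (b) and (c), we construct a submartingale that exceeds $\Phi_h$ by at most $2h\,\partial_2\Phi_h$, and stop it when the slope of $\Phi_h$ reaches $r$. Appendix C gives the full proof.

## 5 Extension: Arbitrary hints

We now drop monotonicity. For example, in linear prediction with a $1$-Lipschitz loss, the norm of the current feature vector is a valid hint. Replacing the hints by their running maximum would let one outlier slow the learner forever. We instead let each mode abstain in the rounds that are unsafe for it.

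> **Algorithm 2.** For $\lambda>0$ let
> $$Z_t(\lambda)=-\sum_{i\le t:\ \lambda h_i<1}g_i,\qquad A_t(\lambda)=\sum_{i\le t:\ \lambda h_i<1}\psi(\lambda\|g_i\|).$$
> In round $t$, predict
> $$x_t=\kappa\varepsilon\int_0^{1/h_t}\operatorname{sh}\big(\lambda Z_{t-1}(\lambda)\big)\,e^{-A_{t-1}(\lambda)}\,\frac{d\lambda}\lambda .$$

Unlike Algorithm 1, this algorithm stores the history. For magnitudes $0\le a_t\le h_t$, define

$$J(a,\ell)=\inf_{H>0}\Big\{H\ell+\frac1H\sum_{t:\,h_t\le H}a_t^2+\sum_{t:\,h_t>H}a_t\Big\}.$$

**Theorem 3.** *For arbitrary hints, let $a_t=\|g_t\|$ and $G=\max_{t\le T}a_t$. Algorithm 2 guarantees, for all $T$ and $u$,*

$$\mathrm{Regret}_T(u)\le\varepsilon(\sqrt{V_T}+G)+3r\,J(a,L+2).\tag{8}$$

*Its regret is also at most $\varepsilon G$ plus the right side of either (6) or (7), with $V=V_T$ and $h=\max_{t\le T}h_t$.*

The threshold $H$ is chosen in hindsight. A round whose hint exceeds $H$ costs only $O(r\|g_t\|)$, with no logarithm and no dependence on that hint. In particular,

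$$J(a,\ell)\le\min\Big\{2\sqrt{V_T\ell}+\ell\max_th_t,\ \ 2\sqrt{\ell\textstyle\sum_th_t\|g_t\|}\Big\}.$$

Suppose, for instance, that $\|g_t\|\le1$ and all hints equal $1$, except for one that equals $M$. Then (1) is $\Omega(rML)$. For $L\ge1$, the bound (8) is $O(r\sqrt{V_TL}+rL)$ however large $M$ is. If the exceptional round is the last one, the hints are monotone, so this gain also occurs in the setting of [ZYCP24].

The functional $J$ is the right one for every hint sequence.

**Theorem 4.** *Fix $T$, hints $h_t$, magnitudes $0\le a_t\le h_t$, and $r$ with $L\ge64$. Suppose an algorithm, which may know all of these, guarantees $\mathrm{Regret}_T(0)\le2\varepsilon\sqrt{V_T}$ whenever $\|g_t\|\le h_t$ for all $t$. Then some sequence with $\|g_t\|\le a_t$ has*

$$\mathrm{Regret}_T(r\mathbf e)\ge rJ(a,L)/32 .$$

Algorithm 2 meets this hypothesis. On the same sequences (8) is at most $4rJ(a,L)$, because $J$ is monotone in $a$ and $\sqrt{V_T}\le J(a,L)$. Both theorems are proved in Appendix D.

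## 6 Conclusion

Discretizing the erfi potential one mode at a time preserves the continuous time regret bound, up to a term independent of the variance. A Poisson environment shows that the resulting bound is sharp. Letting modes abstain gives the optimal dependence on arbitrary hints, up to absolute constants. We leave open the sharp constants for general hint sequences, and whether Theorem 3 can be achieved with $O(d)$ memory.

# Appendix

Appendix A collects elementary facts. Appendix B completes the proof of Theorem 1, Appendix C proves Theorem 2, and Appendix D proves Theorems 3 and 4.

## A Basics of the potential function

**Scaling.** We have $\lambda_h(\eta)=\lambda_1(h\eta)/h$. Therefore

$$\Phi_h(V,s)=h\Phi_1(V/h^2,s/h),\quad R_h(V,r)=hR_1(V/h^2,r),\quad Q_h(V,\ell)=hQ_1(V/h^2,\ell).$$

In Appendices A–C we take $h=1$ and drop this subscript.

**The function $\psi$.** For $0\le\lambda<1$,

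$$\frac{\lambda^2}2\le\psi(\lambda)\le\frac{\lambda^2}{2(1-\lambda)^{2/3}}\le\frac{\lambda^2}{2(1-\lambda)}.\tag{9}$$

For the middle inequality, compare the Taylor series of $2\psi(\lambda)/\lambda^2$ and $(1-\lambda)^{-2/3}$. Both start at $1$, and their ratios of consecutive coefficients satisfy $\frac{k+2}{k+3}\le\frac{k+2/3}{k+1}$.

Under the substitution $\eta^2/2=\psi(\lambda)$, we have $\eta\,d\eta=\frac\lambda{1-\lambda}d\lambda$. By (9), $\eta^3\le\lambda^3/(1-\lambda)$. Thus, as measures,

$$\frac{d\eta}{\eta^2}=\frac{\lambda\,d\lambda}{(1-\lambda)\eta^3}\ge\frac{d\lambda}{\lambda^2}.\tag{10}$$

**The potential.** The function $\Phi$ is continuous on $[0,\infty)\times\mathbb R$ and decreasing in $v$. It is jointly convex, since each mode is a sum of exponentials of linear functions. For $s\ge0$, differentiating under the integral and using (10) gives

$$\begin{aligned}\partial_2\Phi(v,s)&=\kappa\varepsilon\int_0^\infty\lambda(\eta)\sinh(\lambda(\eta)s)e^{-\eta^2v/2}\frac{d\eta}{\eta^2}
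=\kappa\varepsilon\int_0^1\frac{\lambda^2\sinh(\lambda s)e^{-v\psi(\lambda)}}{(1-\lambda)(2\psi(\lambda))^{3/2}}d\lambda\\
&\ge P(v,s):=\kappa\varepsilon\int_0^1\sinh(\lambda s)e^{-v\psi(\lambda)}\frac{d\lambda}\lambda.\end{aligned}\tag{11}$$

Both $\partial_2\Phi(v,\cdot)$ and $P(v,\cdot)$ increase continuously from $0$ to $\infty$. Moreover, $\partial_2\Phi(v,s)$ decreases to $0$ as $v\to\infty$, and it is at most $\partial_2\phi(v,s)$ for $v>0$.

**The function $Q$.** As an infimum of linear functions, $Q(v,\ell)$ is concave. It is nondecreasing in both arguments, with $Q(v,0)=0$ and $Q(0,\ell)=\ell$. By (9),

$$\max\big(\ell,\sqrt{2v\ell}\big)\le Q(v,\ell)\le\sqrt{2v\ell}+\ell.\tag{12}$$

For $s\ge0$ let

$$I(v,s):=\sup_{0<\lambda<1}[\lambda s-v\psi(\lambda)]=s-v\log(1+s/v),$$

with $I(0,s)=s$. By definition, $I(v,s)\le\ell$ if and only if $s\le Q(v,\ell)$. Hence $I(v,Q(v,\ell))=\ell$.

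## B Analysis of the main algorithm

**Lemma 3 (Conjugate).** *For $v,r\ge0$ and $\ell=L+\log(1+L)+2$,*

$$\sup_{s\ge0}\Big[rs-\int_0^sP(v,y)\,dy\Big]\le\min\Big\{\varepsilon(e^{p^2}-1)\sqrt v+r(p+2)^2,\ \ rQ(v,\ell)\Big\}.$$

*Proof.* The left side equals $\int_0^rP^{-1}(\rho)\,d\rho$, where $P^{-1}$ is the inverse of $P(v,\cdot)$. We bound this inverse in two ways.

*First bound.* Fix $x\ge0$, and let

$$\omega=\max(\sqrt v,1),\qquad s=\omega x+\frac{x^2}2+x+\frac52.$$

In the integral defining $P(v,s)$, substitute $\lambda=y/(\omega+y)$ with $y\in(0,\infty)$. Then $\lambda\omega=(1-\lambda)y$ and $d\lambda/\lambda=(1-\lambda)\,dy/y$.

By (9), $v\psi(\lambda)\le(1-\lambda)y^2/2$. Therefore

$$\lambda s-v\psi(\lambda)\ge xy-\frac{y^2}2+\lambda\Big[\frac{(x-y)^2}2+x+\frac52\Big]\ge xy-\frac{y^2}2+\lambda(y+2).$$

Using (9) again, $2\psi(\lambda)\le\lambda y/\omega\le\lambda y$. Hence

$$\lambda(y+2)\ge2\psi(\lambda)+2\lambda=-2\log(1-\lambda).$$

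Finally, $\lambda s\ge(1-\lambda)xy$, so concavity gives $1-e^{-2\lambda s}\ge(1-\lambda)(1-e^{-2xy})$. When these estimates are combined, the powers of $1-\lambda$ cancel:

$$\sinh(\lambda s)e^{-v\psi(\lambda)}\frac{d\lambda}\lambda\ge\sinh(xy)e^{-y^2/2}\frac{dy}y .$$

By (3), $P(v,s)\ge\sqrt2\varepsilon\operatorname{erfi}(x/\sqrt2)$. Taking $x=\sqrt2p(\rho)$ and using $\omega\le\sqrt v+1$, we obtain

$$P^{-1}(\rho)\le\sqrt v\,x+\frac{x^2}2+2x+\frac52\le\sqrt{2v}\,p(\rho)+(p(\rho)+2)^2.$$

Integrating over $\rho\in[0,r]$ and using (4) proves the first bound.

*Second bound.* Let $s=Q(v,\ell)$ and $F(\lambda)=\lambda s-v\psi(\lambda)$. Choose $\lambda_0\in(0,1)$ with $j:=F(\lambda_0)>0$. The function $F$ is concave with $F(0)=0$. So for $\lambda=\theta\lambda_0$ with $\theta\in[0,1]$, we have $\lambda s\ge F(\lambda)\ge\theta j$. Hence

$$\sinh(\lambda s)e^{-v\psi(\lambda)}=\tfrac12e^{F(\lambda)}(1-e^{-2\lambda s})\ge\sinh(\theta j).$$

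It follows that

$$P(v,s)\ge\kappa\varepsilon\int_0^1\sinh(\theta j)\,d\theta=\kappa\varepsilon\,\frac{\cosh j-1}j.$$

Now let $j$ approach $I(v,s)=\ell$. We have $\ell\le2(1+L)$ and $\cosh\ell-1\ge(e^2/2-1)(1+L)e^L$. Since $\kappa(e^2/2-1)>2$, we get $P(v,s)\ge\varepsilon e^L\ge r$. Thus $P^{-1}(\rho)\le Q(v,\ell)$ for all $\rho\le r$. ∎

**Proof of Theorem 1.** Section 4.2 proved $\mathrm{Regret}_T(u)\le R_{h_T}(V_T,\|u\|)$. The potential is minimized at $s=0$, so $R(v,0)=\varepsilon\sqrt v$. By (11),

$$\Phi(v,s)\ge-\varepsilon\sqrt v+\int_0^sP(v,y)\,dy.$$

Lemma 3 and scaling now give (6) and (7). ∎

**Comparison with (1).** Take $\varepsilon=\varepsilon_0/\sqrt2$, so that $p\le m$. The right side of (6) is then at most

$$\varepsilon_0\sqrt{v/2}+r\big[m\sqrt{2v}+(m+2)^2\big].$$

The first term of (1) exceeds $\varepsilon_0\sqrt{v/2}$. Also $4\alpha z\ge25$, because $48\alpha^2-34\alpha+25>0$. Since $m\ge1$,

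$$\bar S+2\sqrt{2v}\ \ge\ 4m^2+m\sqrt{2v}+\sqrt{4\alpha(v+z)}\ \ge\ m\sqrt{2v}+4m^2+5\ \ge\ m\sqrt{2v}+(m+2)^2.$$

So (6) is strictly smaller than (1).

## C Analysis of the lower bounds

All gradients will be multiples of $\mathbf e$, so we may take $d=1$. We describe environments by the increments $S_t-S_{t-1}=-g_t$. These have conditional mean zero, so $W_t$ is a martingale.

We will use the following observation twice. Suppose the game has finitely many outcomes and the final wealth always satisfies $W\ge-B$. Since $\mathbb EW=0$,

$$\text{every event }\mathcal A\text{ of positive probability contains an outcome with }W\le B/\mathbb P(\mathcal A).\tag{13}$$

### C.1 Proof of Theorem 2(a)

Write $v$ for $V$, and set

$$n=\lceil v\rceil-1,\qquad\ell=L-2\log L,\qquad q=Q(n,\ell),\qquad s=(1-1/L)q .$$

By (12), $q\ge\sqrt{n+1}$. For a large integer $k$, let $\delta=(n+s)/k$. Use independent increments that equal $+\delta$ with probability $1/(1+\delta)$ and $-1$ otherwise. Stop at the $k$-th positive increment or the $(n+1)$-th negative increment, whichever comes first. Let $\mathcal A$ be the event that the former comes first.

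For large $k$, on $\mathcal A$ we have $S_T\ge s$ and $V_T\le n+k\delta^2\le v$. On every outcome, $V_T\le n+2$, so $W_T\ge-3\varepsilon q$.

The number of negative increments before the $k$-th positive one is a sum of $k$ independent geometric variables of mean $\delta$. As $k\to\infty$, it converges in law to a Poisson variable of mean $n+s$. Therefore

$$\lim_{k\to\infty}\mathbb P(\mathcal A)=\int_{n+s}^\infty\frac{y^ne^{-y}}{n!}dy=\frac{n^ne^{-n}}{n!}\int_s^\infty e^{-I(n,y)}dy\ge\frac{(q-s)e^{-\ell}}{e\sqrt{n+1}}\ge Le^{-L-1}.$$

Here $0^0=1$, and we used $n!\le e\sqrt{n+1}\,n^ne^{-n}$.

Fix a large $k$ with $\mathbb P(\mathcal A)\ge Le^{-L}/3$. By (13) and $\varepsilon e^L\le2r$, some outcome in $\mathcal A$ has $W_T\le18rq/L$. Its regret against $r$ is at least $(1-19/L)rq$.

It remains to compare $q$ with $Q(v,L)$. Concavity in each argument gives $q\ge(\ell/L)Q(n,L)$ and

$$Q(v,L)-Q(n,L)\le Q(1,L)-Q(0,L)=\log(1+Q(1,L))=O(\log L).$$

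Since $Q(v,L)\ge L$, we conclude that $q\ge(1-O(\log L/L))\,Q(v,L)$. ∎

### C.2 A reflected environment

Fix $\delta\in(0,1)$ and let $\delta_t=\delta/(2t)$. Independently for each $t$, call round $t$ a *jump* with probability $\delta_t/(1+\delta_t)$. With the convention $\operatorname{sign}(0)=1$, set

$$S_t-S_{t-1}=\operatorname{sign}(S_{t-1})\cdot\begin{cases}-1,&\text{at a jump},\\ \delta_t,&\text{otherwise.}\end{cases}$$

Let $N_t$ count the jumps. Then $N_t\le V_t\le N_t+\delta^2$. By Borel–Cantelli, $N_t\to\infty$ almost surely.

**Lemma 4 (Lower potential).** *There is a submartingale $\Psi_t$ with $\Psi_0=0$ and*

$$-\varepsilon\sqrt{N_t}\le\Psi_t\le\Phi(N_t,|S_t|)+2\,\partial_2\Phi(N_t,|S_t|).$$

*Proof.* For $\lambda\in(0,1)$ let

$$\mu=\frac\lambda{1-\lambda},\qquad w=\frac{\sinh\mu}{\sinh\lambda+\sinh\mu},\qquad f_\lambda(s)=we^{\lambda s}+(1-w)e^{-\mu s}.$$

*Bounds on $f_\lambda$.* The ratio $\sinh(\mu y)/\sinh(\lambda y)$ increases in $y>0$, because $x\coth x$ is increasing. By the choice of $w$, this gives

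$$f_\lambda(y)\ge f_\lambda(-y)\quad\text{for }0\le y\le1.\tag{14}$$

In particular $f_\lambda'(0)\ge0$, so convexity gives $f_\lambda\ge1$ on $[0,\infty)$.

Next, $2w-1\le2\lambda$. This is trivial for $\lambda\ge\frac12$. For $\lambda<\frac12$ we have $\mu<1$ and $\mu-\lambda=\lambda\mu$, so

$$2w-1=\frac{\sinh\mu-\sinh\lambda}{\sinh\mu+\sinh\lambda}\le\frac{\lambda\mu\cosh1}\mu\le2\lambda.$$

Using $e^{-\mu s}\le e^{-\lambda s}$, we conclude that

$$1\le f_\lambda(s)\le\cosh(\lambda s)+2\lambda\sinh(\lambda s)\quad\text{for }s\ge0.\tag{15}$$

*Submartingale property.* We have $e^{-\lambda-\psi(\lambda)}=1-\lambda$. We also have $e^{\mu-\psi(\lambda)}\ge1+\mu$, since $\log(1+\mu)=\lambda+\psi(\lambda)$ and $\mu-\lambda\ge2\psi(\lambda)$ by (9). So for $\xi\in\{\lambda,-\mu\}$,

$$e^{\xi\delta_t}+\delta_te^{-\xi-\psi(\lambda)}\ge1+\xi\delta_t+\delta_t(1-\xi)=1+\delta_t.$$

Together with (14), this shows that for $s\ge0$,

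$$f_\lambda(s+\delta_t)+\delta_te^{-\psi(\lambda)}f_\lambda(|s-1|)\ge(1+\delta_t)f_\lambda(s).$$

Thus $f_\lambda(|S_t|)e^{-\psi(\lambda)N_t}$ is a submartingale. Define

$$\Psi_t=\kappa\varepsilon\int_0^\infty\Big(f_{\lambda(\eta)}(|S_t|)\,e^{-\eta^2N_t/2}-1\Big)\frac{d\eta}{\eta^2}.$$

Absolute convergence and the stated bounds follow from (15). ∎

### C.3 Proof of Theorem 2(b) and (c)

Fix $r\ge2\varepsilon$ and write $R(v)=R(v,r)$. Assume $W_t\ge-\varepsilon\sqrt{V_t}-K$, where $K\ge0$ without loss of generality. We use the environment of Appendix C.2.

**Step 1: the boundary.** Define $b_n$ by $\partial_2\Phi(n,b_n)=r$, so that $\Phi(n,b_n)=rb_n-R(n)$. The sequence $b_n$ is nondecreasing. From $P\le\partial_2\Phi\le\partial_2\phi$ and the proof of Lemma 3,

$$p\sqrt{2n}\le b_n\le p\sqrt{2n}+(p+2)^2.\tag{16}$$

Also $b_0>1$, because

$$\partial_2\Phi(0,1)\le\kappa\varepsilon\sinh(1)\int_0^\infty\min(\eta,1)^2\frac{d\eta}{\eta^2}=2\kappa\sinh(1)\,\varepsilon<2\varepsilon.$$

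Let $\sigma=\inf\{t:|S_t|\ge b_{N_t}\}$. A jump cannot trigger $\sigma$, since it leaves $|S_t|\le\max(|S_{t-1}|,1)$. Furthermore, $\partial_s\log\sinh(\lambda s)\le\lambda+1/s\le2$ for $s\ge1$. So for all $t\le\sigma$,

$$|S_t|\le b_{N_t}+\delta,\qquad\partial_2\Phi(N_t,|S_t|)\le r':=re^{2\delta}.\tag{17}$$

By Lemma 4 and convexity, for every $t$,

$$-\varepsilon\sqrt{N_t}\le\Psi_t\le-\varepsilon\sqrt{N_t}+(|S_t|+2)\,\partial_2\Phi(N_t,|S_t|).\tag{18}$$

**Step 2: optional stopping.** For an integer $M\ge1$, let

$$\tau=\tau_M=\sigma\wedge\inf\{t:N_t\ge M,\ |S_t|\le1\}.$$

Up to the earlier of $\tau$ and the $M$-th jump, $|S_t|\le b_M+1$. From that jump until $\tau$, the sign of $S_t$ cannot change, so $|S_t|$ has martingale increments. Hence $\mathbb E|S_{t\wedge\tau}|\le b_M+1$.

Since $\mathbb E\Psi_{t\wedge\tau}\ge0$, inequalities (17) and (18) give

$$\varepsilon\,\mathbb E\sqrt{N_{t\wedge\tau}}\le r'(b_M+3).$$

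Therefore $\tau<\infty$ almost surely, and $\mathbb E\sqrt{N_\tau}<\infty$.

By (16)–(18), $|\Psi_{t\wedge\tau}|$ is at most a constant multiple of $1+\sqrt{N_\tau}$. Dominated convergence gives $\mathbb E\Psi_\tau\ge0$. Also $W_{t\wedge\tau}\ge-\varepsilon\sqrt{N_\tau+1}-K$, so Fatou's lemma gives $\mathbb EW_\tau\le0$.

**Step 3: the two ways of stopping.** If $\tau<\sigma$, then $N_\tau\ge M$ and $|S_\tau|\le1$. By (18),

$$W_\tau-\Psi_\tau\ge-K-e_M,\qquad e_M:=\frac\varepsilon{\sqrt M}+3\,\partial_2\Phi(M,1).$$

Note that $e_M\to0$ as $M\to\infty$.

If $\tau=\sigma$, then Lemma 4 and (17) give

$$\Psi_\sigma\le r|S_\sigma|-R(N_\sigma)+\beta,\qquad\beta:=2r'+(r'-r)\delta.$$

Let $D=R(N_\sigma)-\mathrm{Regret}_\sigma(\pm r)$. Since $\mathrm{Regret}_\sigma(\pm r)=r|S_\sigma|-W_\sigma$, we have $W_\sigma-\Psi_\sigma\ge D-\beta$. Combining the two cases with $\mathbb E[W_\tau-\Psi_\tau]\le0$ yields

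$$\mathbb E\big[(D-\beta)\,\mathbf 1\{\tau_M=\sigma\}\big]\le K+e_M.\tag{19}$$

**Step 4: part (b).** Here $K=0$. Suppose, for a contradiction, that $\mathrm{Regret}_T(\pm r)\le R(V_T)-\Delta$ always holds for some $\Delta>2r$.

The function $R$ is concave, because $\Phi$ is jointly convex. It is continuous at $0$, because for $v\le1$ the supremum defining it can be restricted to $s\in[0,b_1]$. Concavity and monotonicity give

$$D\ge\Delta-\big(R(\delta^2)-R(0)\big).$$

Since $\beta\to2r$ as $\delta\to0$, we can fix $\delta$ so that $D-\beta$ is at least a positive constant.

With positive probability, $S_t$ reaches $b_0$ before the first jump. On this event $\tau_M=\sigma$ for every $M$. The left side of (19) is thus bounded below by a positive constant, while the right side tends to $0$. This contradiction proves (b).

**Step 5: part (c).** Suppose $c<\varepsilon e^{p^2}$. We may assume $c\ge0$. Take $\delta=\frac12$. Since $\Phi\le\phi$, we have $R(n)\ge\varepsilon e^{p^2}\sqrt n$, and hence

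$$D\ge(\varepsilon e^{p^2}-c)\sqrt{N_\sigma}-c-K.$$

By (19), $\mathbb E[\sqrt{N_\sigma}\,\mathbf 1\{\tau_M=\sigma\}]$ is bounded in $M$. By (16) and (17), so is $\mathbb E|S_{\tau_M}|$. By (18) and $\mathbb E\Psi_{\tau_M}\ge0$, so is $\mathbb E\sqrt{N_{\tau_M}}$. As $\tau_M\uparrow\sigma$, we obtain

$$\sigma<\infty\text{ almost surely},\qquad\mathbb E\sqrt{N_\sigma}<\infty.\tag{20}$$

We show that (20) is impossible. Let $x=\sqrt2p$, so that $\int_0^xe^{y^2/2}dy=r/\varepsilon\ge2$. By convexity, the trapezoid rule gives

$$\int_0^{4/3}e^{y^2/2}dy\le\frac{1+2e^{2/9}+e^{8/9}}3<2.$$

Hence $x>4/3$, and

$$\phi(1,x)\ge\varepsilon\big(-1+x^2/2+x^4/24\big)>0 .$$

By scaling and dominated convergence,

$$\frac{\Phi(n+1,x\sqrt n)}{\sqrt n}=\Phi_{1/\sqrt n}(1+1/n,\,x)\longrightarrow\phi(1,x).$$

So there is a finite $C_0$ with $\Phi(n+1,x\sqrt n)\ge-C_0$ for all $n\ge0$. By (16), it follows that $\Phi(V_\sigma,|S_\sigma|)\ge-C_0$.

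On the other hand, $\Phi(V_t,|S_t|)$ is a supermartingale by (5). Up to time $\sigma$, its absolute value is at most a constant multiple of $1+\sqrt{N_\sigma}$, which is integrable by (20).

For even $k$, the first $k$ rounds are all jumps with positive probability. On that event, $\sigma>k$, $S_k=0$ and $V_k=k$. Optional stopping, conditional on this event, gives $-\varepsilon\sqrt k=\Phi(k,0)\ge-C_0$. This fails for large $k$, which proves (c). ∎

## D Analysis of the extension

### D.1 Proof of Theorem 3

Assume $G>0$, since otherwise the regret is zero. Consider the mode $\cosh(\lambda\|Z_t(\lambda)\|)e^{-A_t(\lambda)}$. It is unchanged in rounds with $\lambda h_t\ge1$. In the other rounds, Lemma 2 bounds its increase by

$$-\lambda e^{-A_{t-1}(\lambda)}\langle\operatorname{sh}(\lambda Z_{t-1}(\lambda)),g_t\rangle.$$

Sum over $t$ and integrate against $\kappa\varepsilon\lambda^{-2}d\lambda$. This gives $W_T\ge U-U_0$, where

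$$U=\kappa\varepsilon\int_0^\infty\big(\cosh(\lambda\|Z_T(\lambda)\|)-1\big)e^{-A_T(\lambda)}\frac{d\lambda}{\lambda^2},\qquad U_0=\kappa\varepsilon\int_0^\infty\big(1-e^{-A_T(\lambda)}\big)\frac{d\lambda}{\lambda^2}.$$

Both integrands are nonnegative and bounded, and they vanish for $\lambda\ge1/\min_th_t$.

**The cumulative loss.** For $\lambda=\lambda_G(\eta)<1/G$, we have $A_T(\lambda)\le\eta^2V_T/2$. By (10) and scaling, these $\lambda$ contribute at most $\varepsilon\sqrt{V_T}$ to $U_0$. The remaining $\lambda$ contribute at most $\kappa\varepsilon G$. Hence

$$\mathrm{Regret}_T(u)\le\varepsilon(\sqrt{V_T}+G)+r\|S_T\|-U.\tag{21}$$

**The analogues of (6) and (7).** Let $h=\max_th_t$. For $\lambda<1/h$, we have $Z_T(\lambda)=S_T$ and $A_T(\lambda)\le V_T\psi(h\lambda)/h^2$. Therefore

$$U\ge h\int_0^{\|S_T\|/h}P(V_T/h^2,y)\,dy.$$

Now apply Lemma 3 in (21).

**The bound (8).** Fix $H>0$, and put

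$$\Gamma=\sum_{h_t\le H}\frac{a_t^2}{H^2}+\sum_{h_t>H}\frac{a_t}H.$$

Let $\lambda$ be uniform on $(\frac1{2H},\frac1H)$. These modes abstain only in rounds with $h_t>H$, so $\|Z_T(\lambda)\|\ge\|S_T\|-H\Gamma$.

For $0\le x\le1$, we have $\int_0^x\psi=\sum_{k\ge2}\frac{x^{k+1}}{k(k+1)}\le x^3/2$. Thus, for $a_t>0$,

$$\mathbb E\big[\psi(\lambda a_t)\mathbf 1\{\lambda h_t<1\}\big]\le\frac{2H}{a_t}\int_0^{\min(a_t/H,\,1)}\psi\le\min\Big(\frac{a_t^2}{H^2},\frac{a_t}H\Big).$$

Summing gives $\mathbb EA_T(\lambda)\le\Gamma$. Consequently,

$$\mathbb E\big[\lambda\|Z_T(\lambda)\|-A_T(\lambda)\big]\ge y:=\frac{3\|S_T\|}{4H}-\frac74\Gamma .$$

Restrict the integral $U$ to the range of this $\lambda$, where $\lambda^{-2}\ge H^2$. For $A\ge0$ we have $(\cosh x-1)e^{-A}\ge\frac12e^{x-A}-1$. Jensen's inequality and $U\ge0$ then give

$$U\ge\frac{\kappa\varepsilon H}4(e^y-2)_+.$$

Hence

$$r\|S_T\|-U\le\frac73rH\Gamma+H\Big[\frac43ry-\frac{\kappa\varepsilon}4(e^y-2)_+\Big].$$

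Since $7\kappa/4>4/3$, the bracket is decreasing for $y\ge y_0:=\log(2+7r/\varepsilon)$. It is therefore at most $\frac43ry_0\le\frac43r(L+2)$. Insert this into (21) and take the infimum over $H$. ∎

### D.2 Proof of Theorem 4

Assume some $a_t>0$, since otherwise $J=0$. The function

$$k(H)=\frac1H\sum_{h_t\le H}a_t^2+\sum_{h_t>H}a_t$$

is right-continuous, and it is nonincreasing because $a_t\le h_t$. Let $H=\inf\{H':k(H')\le H'L\}$, which is positive and finite. Then $k(H)\le HL$, so $J(a,L)\le2HL$. Taking the limit from the left gives

$$\frac1H\sum_{h_t<H}a_t^2+\sum_{h_t\ge H}a_t\ge HL.$$

At least one of these two terms is at least $HL/2$. In each case we construct a mean-zero environment that respects the hints and always has $\sqrt{V_T}\le HL$. We also find an event $\mathcal A$ with $\mathbb P(\mathcal A)\ge e^{-L/2}$ on which $S_T\ge HL/8$ and $|g_t|\le a_t$ for all $t$.

**Case 1: $\sum_{h_t\ge H}a_t\ge HL/2$.** Choose $c_t\in[0,a_t]$, supported on the rounds with $h_t\ge H$, with $\sum_tc_t=HL/2$. Use the increment $c_t$ with probability $H/(H+c_t)$, and $-H$ otherwise. After the first $-H$, use only zeros.

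Then $\sqrt{V_T}\le HL/2+H\le HL$. The event $\mathcal A$ that $-H$ never occurs has probability $\prod_t(1+c_t/H)^{-1}\ge e^{-L/2}$. On it, $S_T=HL/2$.

**Case 2: $\sum_{h_t<H}a_t^2\ge H^2L/2$.** Choose $c_t\in[0,a_t]$, supported on the rounds with $h_t<H$, with $\sum_tc_t^2=H^2L/2$. Use independent fair increments $\pm c_t$, and let $\mathcal A=\{S_T\ge HL/8\}$.

Let $\mathbb P'$ be the law under which $+c_t$ has probability $\frac12(1+\frac{c_t}{2H})$. Under $\mathbb P'$, the sum $S_T$ has mean $HL/4$ and variance at most $H^2L/2$. Chebyshev's inequality gives $\mathbb P'(\mathcal A)\ge1-32/L\ge\frac12$. By Cauchy–Schwarz,

$$\frac14\le\mathbb P(\mathcal A)\,\mathbb E\Big[\Big(\frac{d\mathbb P'}{d\mathbb P}\Big)^2\Big]=\mathbb P(\mathcal A)\prod_t\Big(1+\frac{c_t^2}{4H^2}\Big)\le\mathbb P(\mathcal A)\,e^{L/8}.$$

Hence $\mathbb P(\mathcal A)\ge e^{-L/2}$.

In both cases, apply (13) with $B=2\varepsilon HL$. Since $r=\varepsilon(e^L-1)$ and $L\ge64$, some outcome in $\mathcal A$ has regret at least

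$$HL\Big(\frac r8-2\varepsilon e^{L/2}\Big)\ge\frac{rHL}{16}\ge\frac{rJ(a,L)}{32}.\qquad∎$$
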